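# A SHORT CONVERGENCE PROOF FOR TSENG'S INFEASIBLE PATH-FOLLOWING METHODS FOR THE MONOTONE SEMI-DEFINITE LCP

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short, self-contained proof of Tseng's theorems on the global linear convergence of two infeasible predictor-corrector methods for a monotone semi-definite LCP that has a solution. The hypotheses and constants are the original ones. Each of Tseng's four search directions is treated as an exact or perturbed Newton step in one of the two variables, so that one identity yields all the centering estimates. We also prove the stated step size constant for the series method with dual scaling, a case that the original argument passes over.

## 1 Introduction

Interior-point methods for the monotone semi-definite linear complementarity problem (SDLCP) go back to Kojima, Shindoh and Hara [1]. Polynomial convergence has been proved for several primal-dual directions in semi-definite programming [3, 6], and for the Kojima-Shindoh-Hara family in the SDLCP [4]. Building on his work on the LCP [9], Tseng [10] analyzed two infeasible predictor-corrector methods, each with a primal direction, a dual direction and two primal-dual families. His main result [10, Thms. 5.1 and 5.2] says that the iterates are bounded exactly when a solution exists, and that convergence is then linear with an explicit ratio. We know of no other proof that covers these methods and directions.

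Most of the work in [10] goes into the centering estimate. That estimate rests on a series of entrywise inequalities for products involving fractional matrix powers, followed by separate trace expansions for the primal, primal-dual and dual directions. We replace these by the identity
$$(e+d)^{1/2}(e-h)(e+d)^{1/2}-e=(e+d)^{1/2}(d-h)(e+d)^{1/2}-d^2,$$
where $e$ is the identity matrix. Here $d$ is the scaled step in one variable, $d^2$ is the error of an exact Newton step, and $d-h$ is the deviation from that step. Only a bound on $\|d-h\|/\|d\|$ is needed. This bound also gives existence of the directions, and Tseng's three centering constants become values of one formula. The two methods are then handled together (Thm. 5.1).

We keep Tseng's outline: a centering estimate, a bound on the iterates due to Mizuno [2], and a bound on the step size. The case $h=d$ of the identity is the classical analysis of the primal Newton step; see [7] and [10, Lem. 4.2(a)]. It is also known that path-following tolerates an inexact Hessian [8], and that primal-dual scalings approximate the barrier Hessian near the central path [5, 6]. We use these ideas but assume none of these results.

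For the series method with dual scaling, the step size test differs from the one analyzed in [10, Sec. 5]. The argument given there then yields the stated constant only up to a factor between $3/4$ and $1$. Sec. 6, which has no counterpart in [10], removes this factor and is needed for nothing else.

We now state the problem. Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices with a fixed block-diagonal structure, with $\langle x,y\rangle:=\mathrm{tr}[x^Ty]$. Let $\mathcal S_+$ and $\mathcal S_{++}$ be its positive semi-definite and positive definite cones, and write $x\preceq y$ for $y-x\in\mathcal S_+$. The Frobenius norm, spectral norm and least eigenvalue are $\|x\|$, $\|x\|_\infty$ and $\min(x)$. Given $q\in\mathcal S$ and a linear $M:\mathcal S\to\mathcal S$ with $\langle x,Mx\rangle\ge0$ for all $x$, we seek a point of
$$\Sigma:=\{(x,y)\in\mathcal S_+\times\mathcal S_+:\ \langle x,y\rangle=0,\ Mx+q=y\}.$$
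For $x\in\mathcal S_{++}$, $y\in\mathcal S$, $\omega>0$ and $0<b<1$, put
$$x\odot y:=x^{1/2}yx^{1/2},\qquad \phi_\omega(x,y):=\|x\odot y/\omega-e\|,$$
$$\mathcal C(b):=\{(x,y,\omega)\in\mathcal S_{++}\times\mathcal S_{++}\times(0,\infty):\ \phi_\omega(x,y)\le b\}.$$
The mapping $x\odot$ is self-adjoint, preserves $\preceq$, and has inverse $x^{-1}\odot$.

We use four standard facts. Since $x\odot y$ is similar to $xy$, the number $\phi_\omega(x,y)$ depends only on the eigenvalues of $xy/\omega$. Hence, whenever the first arguments are positive definite,
$$\phi_\omega(x,y)=\phi_\omega(y,x),\qquad \phi_\omega(x\odot a,y)=\phi_1(a,x\odot y/\omega).\tag{1.1}$$
If $\phi_\omega(x,y)\le b<1$, these eigenvalues lie in $[1-b,1+b]$, so
$$y\in\mathcal S_{++},\qquad \langle x,y\rangle\le n(1+b)\omega,\qquad (1-b)\omega y^{-1}\preceq x.\tag{1.2}$$
From $\|x\odot y\|^2=\langle yx,xy\rangle\le\|xy\|^2$ we get
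$$\|x\odot y\|\le\|x\|_\infty\|y\|,\qquad \|x\odot y\|\le\mathrm{tr}[x]\,\|y\|_\infty.\tag{1.3}$$
Finally, if $\phi_\omega(x,y)\le b<b'$ and $0\le\gamma\le(b'-b)/(b'+\sqrt n)$, the triangle inequality gives
$$\phi_{(1-\gamma)\omega}(x,y)\le(b+\gamma\sqrt n)/(1-\gamma)\le b'.\tag{1.4}$$

## 2 The Search Directions

A search direction $(u,v)\in\mathcal S\times\mathcal S$ at $(x,y,\omega)$ is obtained by prescribing $Au+Bv$ and $Mu-v$, for certain linear mappings $A$ and $B$. All four choices in [10] have the form
$$Au+Bv=\omega Ld+\bar x\odot\bar v,\qquad d:=\bar x^{-1}\odot\bar u,\tag{2.1}$$
with the data below. The last two columns define constants $\delta$ and $\kappa$ in terms of parameters $0<\beta_1<\beta_2<1$.

| Choice | $(\bar x,\bar y,\bar u,\bar v)$ | $L$ | $\delta$ | $\kappa$ |
|---|---|---|---|---|
| (a) primal | $(x,y,u,v)$ | identity | $0$ | $\beta_2$ |
| (b), (c) primal-dual | $(x,y,u,v)$ | (2.2) | $\beta_1$ | $\beta_2/(1-\beta_1)$ |
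| (d) dual | $(y,x,v,u)$ | identity | $0$ | $\beta_1+\beta_2$ |

In the primal-dual case,
$$Ld:=\tfrac12\left(z^\tau dz^{1-\tau}+z^{1-\tau}dz^\tau\right),\tag{2.2}$$
where $z:=x\odot y/\omega$ for (b) and $z:=y\odot x/\omega$ for (c). We allow any real $\tau\in[0,1]$; in [10] it is a dyadic rational in $[0,\frac12]$. Set
$$\beta:=\kappa^2+\delta\kappa(1+\kappa).\tag{2.3}$$
For the three rows of the table, $\beta$ equals
$$\beta_2^2,\qquad \frac{\beta_1\beta_2}{1-\beta_1}+\frac{(1+\beta_1)\beta_2^2}{(1-\beta_1)^2},\qquad(\beta_1+\beta_2)^2,$$
which are the constants [10, (3.9)–(3.11)].

**Lemma 2.1** *Let $(x,y,\omega)\in\mathcal C(\beta_1)$. For each of (a)–(d),*
$$\|Ld-d\|\le\delta\|d\|\qquad\forall d\in\mathcal S,\tag{2.4}$$
*and $(u,v)\mapsto(Au+Bv,Mu-v)$ is a bijection of $\mathcal S\times\mathcal S$.*

**Proof.** For (a) and (d), (2.4) is trivial. For (b) and (c), use an orthonormal eigenbasis of $z$, whose eigenvalues $\zeta_i$ lie in $[1-\beta_1,1+\beta_1]$. Then $L$ multiplies the $(i,j)$ entry by $\frac12(\zeta_i^\tau\zeta_j^{1-\tau}+\zeta_i^{1-\tau}\zeta_j^\tau)$, which lies in the same interval. This proves (2.4).

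If $Au+Bv=0$ and $Mu=v$, then
$$0\le\langle u,v\rangle=\langle d,\bar x\odot\bar v\rangle=-\omega\langle d,Ld\rangle\le-\omega(1-\delta)\|d\|^2 .$$
So $d=0$, and (2.1) gives $u=v=0$. ■

We will not use (2.2) again.

## 3 The Predictor-Corrector Methods

Fix one of (a)–(d), parameters with
$$0<\beta<\beta_0<\beta_1<\beta_2<1,\tag{3.1}$$
and a starting point $(x^0,y^0,\omega^0)\in\mathcal C(\beta_0)$. Let $s^0:=Mx^0+q-y^0$. For (d), condition (3.1) gives $4\beta_1^2<(\beta_1+\beta_2)^2<\beta_1$, so
$$\beta_1<\tfrac14\quad\text{and}\quad\beta_2<\tfrac12\qquad\text{for choice (d).}\tag{3.2}$$

At a triple $(x,y,\omega)$, write
$$s:=Mx+q-y,\qquad r:=e-\bar x\odot\bar y/\omega,\qquad w:=\begin{cases}x\odot s/\omega&\text{for (a)–(c)},\\-y^{-1}\odot s&\text{for (d)}.\end{cases}$$
Thus $\|r\|=\phi_\omega(x,y)$. The predictor $(u_p,v_p)$ and the corrector $(u_c,v_c)$ solve, respectively,
$$Au+Bv=-x\odot y,\qquad Mu-v=-s,\tag{3.3}$$
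$$Au+Bv=\omega r,\qquad Mu-v=-\gamma s.\tag{3.4}$$
The step size $\gamma$ is limited by the test
$$\|r-\gamma w\|\le\beta_2,\tag{3.5}$$
which is [10, (3.5)] for (a)–(c) and [10, (3.12)] for (d). In this notation, iteration $t$ of Tseng's methods is as follows.

**Algorithm 3.1** (steps in series)

*Predictor.* Solve (3.3) at $(x^t,y^t,\omega^t)$. Take the largest $\theta^t>0$ such that
$$(x^t+\alpha u_p,\ y^t+\alpha v_p,\ (1-\alpha)\omega^t)\in\mathcal C(\beta_1)\qquad\forall\alpha\in(0,\theta^t].$$
Call this triple $(\hat x^t,\hat y^t,\hat\omega^t)$ when $\alpha=\theta^t$.

*Corrector.* Put $\eta_1:=(\beta_0-\beta)/(\beta_0+\sqrt n)$. At $(\hat x^t,\hat y^t,\hat\omega^t)$, take the largest $\gamma^t\in(0,\eta_1]$ that passes (3.5), and solve (3.4) with $\gamma=\gamma^t$. Pick any $\hat\theta^t\ge1$ such that
$$(x^{t+1},y^{t+1},\omega^{t+1}):=(\hat x^t+\hat\theta^tu_c,\ \hat y^t+\hat\theta^tv_c,\ (1-\gamma^t\hat\theta^t)\hat\omega^t)\in\mathcal C(\beta_0).$$

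**Algorithm 3.2** (steps in parallel)

Take the largest $\gamma^t>0$ such that $(x^t,y^t,(1-\gamma^t)\omega^t)$ lies in $\mathcal C(\beta_1)$ and passes (3.5) with $\gamma=\gamma^t$. Solve (3.3) and (3.4) at this triple, with $\gamma=\gamma^t$. Take the largest $\theta=\theta^t\ge0$ such that
$$\big(x^t+\theta u_p+(1-\theta)u_c,\ \ y^t+\theta v_p+(1-\theta)v_c,\ \ (1-\theta)(1-\gamma^t)\omega^t\big)\in\mathcal C(\beta_0),$$
and call this triple $(x^{t+1},y^{t+1},\omega^{t+1})$.

Each largest value exists as soon as one admissible value does, apart from finite termination. Indeed, $\mathcal C(b)$ is closed relative to $\{\omega>0\}$, because the eigenvalues of $xy$ are at least $(1-b)\omega$. In Algorithm 3.2, admissible $\gamma$ stay away from $1$, because $\phi_\omega(x^t,y^t)\to\infty$ as $\omega\to0$. If admissible values for $\theta^t$ approach $1$ in either method, the limiting pair has $s=0$ and, by (1.2), lies in $\Sigma$. The method then stops, and the statements below refer to the steps performed.

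## 4 Centering by the Corrector Step

The following lemma covers all four directions.

**Lemma 4.1** *Assume (3.1). Let $(x,y,\omega)\in\mathcal C(\beta_1)$, let $\gamma$ satisfy (3.5), and let $(u,v)$ solve (3.4). Then $(x+u,y+v,\omega)\in\mathcal C(\beta)$.*

**Proof.** Let $c:=r-\gamma w$, so $\|c\|\le\beta_2$. By (2.1) and (3.4), we have $\bar x\odot\bar v/\omega=r-Ld$ and $Mu=v-\gamma s$. Monotonicity therefore gives
$$0\le\frac{\langle u,v-\gamma s\rangle}{\omega}=\begin{cases}\langle d,c-Ld\rangle\le\beta_2\|d\|-(1-\delta)\|d\|^2&\text{for (a)–(c)},\\[2pt] \langle r-d,\ d+r-c\rangle=\|r-\frac c2\|^2-\|d-\frac c2\|^2&\text{for (d)}.\end{cases}$$
The first line yields $\|d\|\le\beta_2/(1-\delta)$, and the second yields $\|d\|\le\|r\|+\|c\|$. In both cases $\|d\|\le\kappa$. Since $\kappa^2\le\beta<1$,
$$\bar x+\bar u=\bar x\odot(e+d)\in\mathcal S_{++},\qquad\text{while}\qquad \bar x\odot(\bar y+\bar v)/\omega=e-Ld.$$
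Now $(e+d)\odot(e-d)=e-d^2$. Hence (1.1), (1.3) and (2.4) give
$$\begin{aligned}\phi_\omega(\bar x+\bar u,\bar y+\bar v)&=\|(e+d)\odot(e-Ld)-e\|\\&=\|(e+d)\odot(d-Ld)-d^2\|\ \le\ (1+\kappa)\delta\kappa+\kappa^2=\beta.\end{aligned}$$
By (1.2), $\bar y+\bar v\in\mathcal S_{++}$. By (1.1), the order of the two variables is immaterial. ■

## 5 Global Linear Convergence

By the second equations in (3.3) and (3.4), every update in either method multiplies $s$ and $\omega$ by the same factor. So the iterates will lie in the sets
$$\mathcal N(b):=\{(x,y,\omega)\in\mathcal C(b):\ \omega=\mu\omega^0\ \text{and}\ Mx+q-y=\mu s^0\ \text{for some }\mu\in(0,1]\}.$$
Mizuno's argument [2] bounds these sets when a solution exists.

**Lemma 5.1** *Let $(x^*,y^*)\in\Sigma$, $G:=\langle x^0,y^0\rangle$ and $D:=\langle x^*,y^0\rangle+\langle x^0,y^*\rangle$. For $(x,y,\mu\omega^0)\in\mathcal N(b)$,*
$$\langle x,y^0\rangle+\langle x^0,y\rangle\ \le\ \langle x,y\rangle/\mu+\mu G+(1-\mu)D\ \le\ K:=n(1+b)\omega^0+G+D.\tag{5.1}$$

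**Proof.** Let $(\tilde x,\tilde y):=\mu(x^0,y^0)+(1-\mu)(x^*,y^*)$. Then $M(x-\tilde x)=y-\tilde y$, so $\langle x-\tilde x,y-\tilde y\rangle\ge0$. Inner products of elements of $\mathcal S_+$ are nonnegative, so
$$\mu(\langle x,y^0\rangle+\langle x^0,y\rangle)\le\langle x,\tilde y\rangle+\langle\tilde x,y\rangle\le\langle x,y\rangle+\mu^2G+\mu(1-\mu)D.$$
Divide by $\mu$ and apply (1.2). ■

To state the two theorems of [10] together, let $(\hat x^t,\hat y^t,\hat\omega^t):=(x^t,y^t,\omega^t)$ in Algorithm 3.2, and define:

| | $b$ | $\lambda$ | $\eta_1$ | $\mu^t$ |
|---|---|---|---|---|
| Algorithm 3.1 | $\beta_1$ | $1$ | $(\beta_0-\beta)/(\beta_0+\sqrt n)$ | $\prod_{i<t}(1-\gamma^i\hat\theta^i)(1-\theta^i)$ |
| Algorithm 3.2 | $\beta_0$ | $2$ | $(\beta_1-\beta_0)/(\beta_1+\sqrt n)$ | $\prod_{i<t}(1-\gamma^i)(1-\theta^i)$ |

A positive number divided by zero is read as $+\infty$.

**Theorem 5.1** (Tseng [10, Thms. 5.1 and 5.2]) *Take any of the choices (a)–(d), parameters satisfying (3.1), and a starting point in $\mathcal C(\beta_0)$. Then Algorithms 3.1 and 3.2 are well defined and, for all $t$,*
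$$(x^t,y^t,\omega^t)\in\mathcal C(\beta_0),\qquad\omega^t=\mu^t\omega^0,\qquad Mx^t+q-y^t=\mu^ts^0.\tag{5.2}$$
*Boundedness of $\{(\hat x^t,\hat y^t)\}$ implies $\Sigma\neq\emptyset$. Conversely, let $(x^*,y^*)$ be any point of $\Sigma$. Then $\{(\hat x^t,\hat y^t)\}$ and $\{(x^t,y^t)\}$ are bounded, and $\gamma^t\ge\min\{\eta_1,\eta_2\}$ for all $t$, where*
$$\eta_2:=\frac1\lambda\cdot\frac{(\beta_2-\beta_1)\,\omega^0\min(y^0)/\|s^0\|_\infty}{n(1+b)\omega^0+\langle x^0,y^0\rangle+\langle x^*,y^0\rangle+\langle x^0,y^*\rangle}.\tag{5.3}$$

**Proof.** Suppose (5.2) holds at $t$, as it does at $t=0$. In Algorithm 3.1 the predictor exists by Lem. 2.1, and small steps are admissible because $\beta_0<\beta_1$. So $(\hat x^t,\hat y^t,\hat\omega^t)\in\mathcal N(b)$ in both methods.

Let $0<\gamma\le\eta_1$. The test (3.5) is made at $(\hat x^t,\hat y^t,\omega)$, where $\omega=\hat\omega^t$ in Algorithm 3.1 and $\omega=(1-\gamma)\hat\omega^t$ in Algorithm 3.2. We have $\|r\|\le\beta_1$, by (1.4) in the second case. Also $\hat\omega^t/\omega\le\lambda$, because $\eta_1<\frac12$. For (d), (1.2) and (3.2) give $\hat\omega^t(\hat y^t)^{-1}\preceq\frac43\hat x^t$. Since $s=(\hat\omega^t/\omega^0)s^0$, it follows from (1.3) that
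$$\|w\|\le\lambda'\,\mathrm{tr}[\hat x^t]\,\|s^0\|_\infty/\omega^0,\qquad\lambda':=\begin{cases}\lambda&\text{for (a)–(c)},\\4/3&\text{for (d)}.\end{cases}$$
The test is passed when $\gamma\|w\|\le\beta_2-\beta_1$. Hence $\gamma^t$ exists and
$$\gamma^t\ge\min\left\{\eta_1,\ \frac{(\beta_2-\beta_1)\omega^0}{\lambda'\,\mathrm{tr}[\hat x^t]\,\|s^0\|_\infty}\right\}.\tag{5.4}$$
The remaining directions exist by Lem. 2.1. By Lem. 4.1 and (1.4), $\hat\theta^t=1$ is admissible in Algorithm 3.1. By Lem. 4.1, $\theta=0$ is admissible in Algorithm 3.2. The iteration multiplies both $s$ and $\omega$ by $\mu^{t+1}/\mu^t$, so (5.2) holds at $t+1$.

Suppose $\{(\hat x^t,\hat y^t)\}$ is bounded and the method does not stop at a solution. Then $\inf_t\gamma^t>0$ by (5.4), so $\hat\omega^t\le\mu^t\omega^0\to0$. By (1.2) and the definition of $\mathcal N(b)$, every cluster point lies in $\Sigma$.

Conversely, let $(x^*,y^*)\in\Sigma$. By Lem. 5.1,
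$$\min(y^0)\,\mathrm{tr}[x]+\min(x^0)\,\mathrm{tr}[y]\le K\qquad\text{on }\mathcal N(b).$$
So both sequences are bounded, and (5.4) gives $\gamma^t\ge\min\{\eta_1,(\lambda/\lambda')\eta_2\}$. This proves the theorem except for Algorithm 3.1 with choice (d), where $\lambda/\lambda'=\frac34$. In that case Lem. 6.1 below shows that $\min\{\eta_1,\eta_2\}$ itself passes the test. ■

When $\Sigma\ne\emptyset$, we thus have $\mu^t\le(1-\min\{\eta_1,\eta_2\})^t$. The residual is $\mu^ts^0$, and $\langle x^t,y^t\rangle\le n(1+\beta_0)\mu^t\omega^0$. For fixed $\beta_0,\beta_1,\beta_2$, a start with $s^0=0$ reaches $\mu^t\le\epsilon$ in $O(\sqrt n\,|\log\epsilon|)$ iterations. Alternatively, start from $(\rho_pe,\rho_de,\rho_p\rho_d)$, where the positive scalars satisfy
$$\rho_p\ge\mathrm{tr}[x^*]/n,\qquad\rho_d\ge\max\{\mathrm{tr}[y^*]/n,\ \|\rho_pMe+q\|_\infty\}.$$
Then $K\le5n\omega^0$ and $\|s^0\|_\infty\le2\min(y^0)$, so $O(n|\log\epsilon|)$ iterations suffice.

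## 6 The Exact Constant for Dual Scaling

For choice (d), no bound on $\|w\|$ over $\mathcal N(\beta_1)$ can by itself remove the factor $\frac34$. To see this, take $n=1$, $M=x^0=y^0=\omega^0=1$ and $q=-R<0$. Along the points of $\mathcal N(\beta_1)$ with $xy=(1-\beta_1)\omega$ and $\omega\to0$,
$$\eta_2\|w\|\to\frac{(\beta_2-\beta_1)R}{(1-\beta_1)(2+\beta_1+R)},$$
which exceeds $\beta_2-\beta_1$ for large $R$. We therefore use monotonicity to limit the negative part of $w$.

**Lemma 6.1** *Take choice (d), assume (3.1), and let $(x^*,y^*)\in\Sigma$. Define $\eta_2$ by (5.3) with $b=\beta_1$ and $\lambda=1$. Then (3.5) holds at every $(x,y,\omega)\in\mathcal N(\beta_1)$ for every real $\gamma\in[0,\eta_2]$.*

**Proof.** Dividing $M,q,y,y^0,y^*,\omega,\omega^0$ by $\omega^0$ leaves $r,w,\eta_2$ unchanged. So assume $\omega^0=1$ and $\omega=\mu$. Use $G,D,K$ from Lem. 5.1, and put
$$\Delta:=\beta_2-\beta_1,\qquad\sigma:=\|s^0\|_\infty/\min(y^0),\qquad z:=e-r=y\odot x/\mu,\qquad p:=\mu\,y^{-1}\odot y^0.$$
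Then $\gamma\sigma K\le\Delta$ and $\langle z,p\rangle=\langle x,y^0\rangle$. By (3.2), $\frac34e\preceq z\preceq\frac54e$. Since $-\sigma y^0\preceq s^0\preceq\sigma y^0$, we can write $\gamma w=f-g$ with
$$f:=\tfrac\gamma2(\sigma p+w)\in\mathcal S_+,\qquad g:=\tfrac\gamma2(\sigma p-w)\in\mathcal S_+.$$
If $\mathrm{tr}[p]\le K$, then $\|\gamma w\|\le\mathrm{tr}[f+g]\le\Delta$ and we are done. Assume $\mathrm{tr}[p]>K$.

*Step 1: $\mu<\frac12$ and $\langle x,s^0\rangle\le\sigma G$.* Let $Q:=\langle x,y^0\rangle+\langle x^0,y\rangle-\langle x,y\rangle$. By (1.2), $\frac34(y^0)^{-1}\preceq x^0$, so $\langle x^0,y\rangle\ge\frac34\mu\,\mathrm{tr}[p^{-1}]$. Work in an orthonormal eigenbasis of $p$, with eigenvalues $\pi_i$, and let $a_i\in[\frac34,\frac54]$ be the diagonal entries of $z$. The arithmetic-geometric mean inequality gives
$$2Q-\mathrm{tr}[p]\ge\sum_i\Big((2a_i-1)\pi_i+\frac{3\mu}{2\pi_i}-2\mu a_i\Big)\ge\sum_i\Big(\sqrt{6\mu(2a_i-1)}-2\mu a_i\Big)\ge0,$$
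where the last step uses $\mu\le1$ and $6(2a-1)\ge4a^2$ on $[\frac34,\frac54]$. Thus $Q>K/2$.

Put $H:=K-G=n(1+\beta_1)+D$, so $H\ge G$ by (1.2). By (5.1) and (1.2),
$$\tfrac12(G+H)<Q\le\mu G+(1-\mu)H.$$
This forces $\mu<\frac12$ and $Q>G$. Since $M(x-x^0)=y-y^0-(1-\mu)s^0$, monotonicity gives
$$(1-\mu)\langle x-x^0,s^0\rangle\le\langle x-x^0,y-y^0\rangle=G-Q<0.$$
Hence $\langle x,s^0\rangle\le\langle x^0,s^0\rangle\le\sigma G$.

*Step 2: the test holds.* Let $k:=\langle z,f\rangle$ and $l:=\langle z,g\rangle$, so $\|f\|\le\frac43k$ and $\|g\|\le\frac43l$. By (5.1), $\langle x,y^0\rangle\le H+\mu G\le K$. Together with Step 1 and $G\le K/2$, this gives
$$k+l=\gamma\sigma\langle x,y^0\rangle\le\Delta,\qquad 2l=\gamma\langle x,\sigma y^0+s^0\rangle\le\gamma\sigma(K+\mu G)\le\tfrac54\Delta.$$
Therefore
$$k^2+\|g\|^2\le(\Delta-l)^2+2l^2=\Delta^2-l(2\Delta-3l)\le\Delta^2.\tag{6.1}$$
Note that $\langle f,g\rangle\ge0$. If $\|f\|\le k$, then (6.1) gives $\|f-g\|\le\Delta$, and (3.5) follows. Otherwise $k<\|f\|\le\frac43\Delta<1$. Since $\xi^2-2\xi$ decreases on $[0,1]$,
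$$\|f\|^2-2\langle r,f\rangle=\|f\|^2-2\,\mathrm{tr}[f]+2k\le\|f\|^2-2\|f\|+2k\le k^2.$$
Expanding the square and using (6.1), we obtain
$$\|r-f+g\|^2\le\beta_1^2+k^2+2\beta_1\|g\|+\|g\|^2\le(\beta_1+\Delta)^2=\beta_2^2.\qquad■$$

## References

[1] M. Kojima, S. Shindoh, and S. Hara, Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices, *SIAM J. Optim.*, **7** (1997), 86-125.

[2] S. Mizuno, Polynomiality of infeasible-interior-point algorithms for linear programming, *Math. Prog.*, **67** (1994), 109-119.

[3] R. D. C. Monteiro, Primal-dual path-following algorithms for semidefinite programming, *SIAM J. Optim.*, **7** (1997), 663-678.

[4] R. D. C. Monteiro and T. Tsuchiya, Polynomiality of primal-dual algorithms for semidefinite linear complementarity problems based on the Kojima-Shindoh-Hara family of directions, *Math. Prog.*, **84** (1999), 39-53.

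[5] T. Myklebust and L. Tunçel, Interior-point algorithms for convex optimization based on primal-dual metrics, arXiv:1411.2129, 2014.

[6] Y. E. Nesterov and M. J. Todd, Primal-dual interior-point methods for self-scaled cones, *SIAM J. Optim.*, **8** (1998), 324-364.

[7] C. Roos and J.-Ph. Vial, A polynomial method of approximate centers for linear programming, *Math. Prog.*, **54** (1992), 295-305.

[8] S. P. Schurr, D. P. O'Leary, and A. L. Tits, A polynomial-time interior-point method for conic optimization, with inexact barrier evaluations, Technical Report CS-TR-4912, University of Maryland, April 2008.

[9] P. Tseng, Simplified analysis of an $O(nL)$-iteration infeasible predictor-corrector path following method for monotone LCP, in *Recent Trends in Optimization Theory and Applications*, R. P. Agarwal, ed., World Scientific, Singapore, 1995, 423-434.

[10] P. Tseng, Search directions and convergence analysis of some infeasible path-following methods for the monotone semi-definite LCP, Report, Department of Mathematics, University of Washington, Seattle, June 26, 1996; published in *Optim. Methods Softw.*, **9** (1998), 245-268. All numbering and comments above refer to the 1996 report.
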